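# Optimal detection rates for anisotropic long memory in Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lavancier (2008, [10]) extended the V/S test of long memory to random fields and saw in simulations that its power depends on the anisotropy. We determine how small a memory exponent any test can detect from $n^d$ observations, $d\ge2$. The field is Gaussian, and a measure on the sphere spreads its long memory over directions. Its short memory factor is bounded below and has covariances summable with the weight $(1+|j|)^\beta$, within known bounds. For $\beta=0$ the optimal rate is $1/\log n$, and the V/S statistic attains it when suitably tuned. For $\beta>0$ the V/S test does no better, while the optimal rate is polynomial. We find this rate up to constants when the directions lie in an unknown set with covering numbers $O(\delta^{-s})$. It deteriorates until $s=(d-1)/2$ and then equals the isotropic rate. At the critical dimension it beats the isotropic rate by an explicit power of $\log n$.

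## 1. Introduction

The long memory of a stationary field $X=(X_k)_{k\in\mathbb Z^d}$ has a strength and, when $d\ge2$, a shape. The spectral density may blow up at a point, along one hyperplane or along many. The following model separates these two features.

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$. Fix a smooth even function $\chi$ with values in $[0,1]$, supported in the unit ball and equal to 1 near 0.

**Definition 1.** Let $0<\alpha<1$ and let $\mu$ be a probability measure on $\mathbb S$. A field has long memory with exponent $\alpha$ and directions $\mu$ if its spectral density on $[-\pi,\pi]^d$ is

$$f=g\,e^{\alpha\ell_\mu},\qquad \ell_\mu(x)=\chi(x)\int_{\mathbb S}\log\frac1{|u\cdot x|}\,\mu(du),\tag{1.1}$$

where $g$ is a positive spectral density with summable covariances.

Near 0, the ratio $f/g$ is homogeneous of degree $-\alpha$. A Dirac mass gives $|u\cdot x|^{-\alpha}$, masses on the axes give $\prod|x_i|^{-\alpha_i}$, and the uniform measure gives a multiple of $|x|^{-\alpha}$.

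These are the three alternatives simulated by Lavancier (2008, [10]), who carried the V/S test of Giraitis et al. (2003, [5]) over to random fields and proved its consistency. He found that memory along a diagonal is harder to detect than memory along an axis, and he suggested examining the anisotropy before testing. We ask how much any procedure can gain over the V/S test, and how much of the gain survives when the directions are unknown.

In dimension one, Giraitis, Robinson and Samarov (1997, [6]) showed that $n^{-\beta/(2\beta+1)}$ is the optimal rate for estimating the memory parameter when $g$ has smoothness $\beta$ at the origin. See also Iouditsky et al. (2001, [9]). For fields, Guo et al. (2009, [7]) estimate the exponents of a product-type model whose directions are the axes, and anisotropic scaling limits are studied in [12, 14]. We know of no minimax result with unknown directions.

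We obtain the optimal rate for Gaussian fields whose directions lie in an unknown set of dimension $s$, in the sense of covering numbers, for every $s\in[0,d-1]$. When $g$ has positive smoothness, there are three regimes.

- Below $s=(d-1)/2$, searching for the directions improves on the isotropic rate by a power of $n$.
- Above this value, no test improves on the isotropic rate, although a test knowing the directions could.
- At $s=(d-1)/2$, the improvement is a power of $\log n$.

Several ideas come from elsewhere. The closest antecedent of the threshold is due to Lev, Peled and Peres (2015, [11]). They showed that dimension $1/2$ separates possible from impossible detection of a measure on the circle with unknown support, given its noisy Fourier coefficients. Scan statistics and lower bounds by overlaps are standard in Gaussian mean models [1, 3]. The recursion in Lemma 6 is that of polymers on the diamond lattice, whose marginal case corresponds to our critical dimension (Alberts et al., 2017, [2]). Our critical test discards directions in stages, as in distilled sensing (Haupt et al., 2011, [8]), with weights suggested by the change of measure in [4].

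Section 2 sets out the hypotheses. Section 3 states the results and treats the V/S test. The lower bounds are proved in Section 4 and the matching tests are built in Section 5. Section 6 returns to the planar examples.

## 2. Test hypotheses

Throughout, $d\ge2$ and $D=d-1$. We observe a stationary Gaussian field with unknown mean on $A_n=\{1,\dots,n\}^d$. Its covariance function is $r=\hat f$, where

$$\hat h(j)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}e^{ij\cdot x}h(x)\,dx .$$

For $\beta\ge0$, the norm $\|h\|_{(\beta)}=\sum_j(1+|j|)^\beta|\hat h(j)|$ is submultiplicative. Fix known constants $\beta\ge0$, $R>1$ and $\alpha_0\in(0,1)$. Let $\mathcal G$ be the set of even functions $g\ge1/R$ with $\|g\|_{(\beta)}\le R$. It contains every real even $g$ with $\|g-1\|_{(\beta)}\le1-1/R$. Let $\mathcal M$ be a class of probability measures on $\mathbb S$.

**H0: Short memory hypothesis.** The spectral density belongs to $\mathcal G$.

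**H1$(\rho,\mathcal M)$: Long memory hypothesis.** The spectral density is (1.1) with $g\in\mathcal G$, $\mu\in\mathcal M$ and $\rho\le\alpha\le\alpha_0$.

The risk of a test, possibly randomized, is the sum of its largest error probabilities under the two hypotheses. Let $\mathcal R_n(\rho,\mathcal M)$ be the infimum of the risks of all tests.

**Definition 2.** A sequence $\rho_n$ is the *detection rate* over $\mathcal M$ if for every $\varepsilon\in(0,1)$ there are $c_0,C_0>0$ such that, for large $n$,

$$\mathcal R_n(c_0\rho_n,\mathcal M)\ge1-\varepsilon,\qquad \mathcal R_n(C_0\rho_n,\mathcal M)\le\varepsilon .$$

For $0\le s\le D$ and $B\ge1$, let $\mathcal M(s,B)$ consist of the measures whose support can be covered by at most $B\delta^{-s}$ balls of radius $\delta$, for every $\delta\in(0,1]$.

*Remark* 1. For $\beta=0$, **H0** is a uniform version of the summability assumption **SM1** of [10]. The class $\mathcal M(0,B)$ describes memory in at most $B$ directions. For large $B$, the class $\mathcal M(D,B)$ contains all probability measures on $\mathbb S$.

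The constants $c,C>0$ may change from line to line and depend on the fixed parameters, but never on $n,g,\mu,\alpha$. We write $\Sigma_n(f)=(\hat f(k-k'))_{k,k'\in A_n}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

## 3. The detection rates

### 3.1. Main results

Put

$$m_n(s)=\begin{cases}(n^d/\log n)^{1/(2\beta+1)},& s=0,\\ n^{d/(2\beta+1+2s)},&0<s<D/2,\\ (n^d\log n)^{1/(2\beta+d)},& s=D/2,\\ n^{d/(2\beta+d)},& D/2<s\le D.\end{cases}$$

**Theorem 1** (unknown directions). *Let $\beta>0$, $0\le s\le D$ and $B\ge1$. The detection rate over $\mathcal M(s,B)$ is*

$$\max\{n^{-\beta},\,m_n(s)^{-\beta}\}.$$

*For each $\varepsilon$, it is attained by a randomized test that depends on neither $s$ nor $B$.*

**Theorem 2** (known directions). *Let $\beta>0$ and let $\mu\in\mathcal M(s,B)$ satisfy, for some $B'$,*

$$\mu(\text{any ball of radius }\delta)\le B'\delta^s,\qquad\delta>0.\tag{3.1}$$

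*The detection rate over $\{\mu\}$ is $\max\{n^{-\beta},\,n^{-d\beta/(2\beta+1+s)}\}$.*

*Remark* 2. Taking $s=D$ in both theorems shows that isotropic memory is least favourable in this model. Detecting it is as hard, in rate, as detecting all shapes at once.

*Remark* 3. Here is a heuristic for the exponents. The alternative puts covariance of total mass about $\alpha$ on the lags $m\le|j|\le2m$, where **H0** can hide a mass $m^{-\beta}$. One must therefore look at $m\approx\alpha^{-1/\beta}$. About $m^{1+s}$ lags carry the mass, each estimated with error $n^{-d/2}$. For $s>0$ there are $\exp(Cm^s)$ possible positions for them.

We now recall the V/S statistic $M_n=V_n/\hat s_n^2$. Let $S^*_{n,j}$ be the sum of $X_k-\overline X_n$ over the $k\in A_n$ with $k\le j$ coordinatewise, and let $\overline{S^*_n}$ be its average over $j\in A_n$. For a bandwidth $q=q_n$, put $E_t=(t+A_q)\cap A_n$ and

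$$V_n=n^{-2d}\sum_{j\in A_n}\big(S^*_{n,j}-\overline{S^*_n}\big)^2,\qquad \hat s_n^2=(nq)^{-d}\sum_{t\in\mathbb Z^d}\Big(\sum_{k\in E_t}(X_k-\overline X_n)\Big)^2 .$$

Thus $\hat s_n^2$ is the Bartlett estimator, computed with signed lags. (The formula printed in [10] takes absolute values of their coordinates.) For standard Gaussian white noise, $V_n$ converges in law to the variable $U_d$ of [10, Proposition 1]. Moreover $\hat s_n^2\to1$ in probability when $q/n\to0$, since its mean tends to 1 and its variance is $O((q/n)^d)$.

**Proposition 1.** *Let $q_n\to\infty$ and $q_n/n\to0$.*

*(i) If $f=e^{\alpha_n\ell_{\mu_n}}$ with $\alpha_n\log n\to0$ and arbitrary $\mu_n$, then $M_n$ converges in law to $U_d$, as it does for white noise.*

*(ii) If $\beta=0$, the detection rate over every nonempty class is $1/\log n$. When $q_n\le n^\theta$ for some $\theta<1$, it is attained by the V/S test with a large enough constant critical value.*

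### 3.2. Covariances under the alternative

**Lemma 1.** *For $0\le\alpha\le\alpha_0$, we have $I\le\Sigma_n(e^{\alpha\ell_\mu})\le(1+C\alpha)n^\alpha I$. Hence $\|\Sigma_n(f)\|\le Cn^\alpha$, and $0\le\Sigma_n(f-g)\le C\alpha\log n\,I$ when $\alpha\log n\le1$ and $n\ge2$.*

*Proof.* The lower bound holds because $\ell_\mu\ge0$. For the upper bound, Jensen's inequality reduces us to $\mu=\delta_u$. Then

$$e^{\alpha\ell_\mu(x)}\le n^\alpha+(|u\cdot x|^{-\alpha}-n^\alpha)_+ .$$

Choose $i$ with $|u_i|\ge d^{-1/2}$. The integral of the last term in $x_i$ is at most $C\alpha n^{\alpha-1}$. A trigonometric polynomial $P$ with frequencies in $A_n$ satisfies $\sup_{x_i}|P|^2\le\frac n{2\pi}\int|P|^2dx_i$. Therefore $\int|P|^2e^{\alpha\ell_\mu}\le(1+C\alpha)n^\alpha\int|P|^2$. The other claims follow from $g\le R$. $\square$

Let $\bar\mu$ be the symmetrization of $\mu$ under $u\mapsto-u$, and let $\gamma_E$ be Euler's constant. For $T\ge1$, define

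$$\ell^T_\mu(x)=\chi(x)\int_{\mathbb S}\Big(\gamma_E+\int_0^T\frac{\cos(t\,u\cdot x)-1_{t\le1}}t\,dt\Big)\mu(du).$$

Put $\kappa(y)=(2\pi)^{-d}\int\chi(x)e^{iy\cdot x}dx$, a real even Schwartz function. For $1\le m\le T$, the $j$th Fourier coefficient of $\ell_\mu^T-\ell_\mu^m$ is

$$\int_{\mathbb S}\int_m^T\kappa(j-tu)\,\frac{dt}t\,\bar\mu(du).\tag{3.2}$$

**Lemma 2.** *Let $0\le\alpha\le\alpha_0$.*

*(i) $\|\ell_\mu^T\|_{(0)}\le C(1+\log T)$, and $\|\ell^T_\mu\|_{(\beta)}\le CT^\beta$ if $\beta>0$.*

*(ii) $\|e^{\alpha(\ell_\mu-\ell_\mu^T)}-1\|_{L^1}\le C\alpha T^{-1/2}$.*

*(iii) If $T\ge2$ and $\alpha\log T\le1$, then $e^{\alpha\ell_\mu}=1+\alpha\ell_\mu^T+h_1+h_2$, where $\|h_1\|_{(0)}\le C\alpha^2\log^2T$ and $\|h_2\|_{L^1}\le C\alpha T^{-1/2}$.*

*Proof.* The function $\ell^1_\mu$ is smooth, uniformly in $\mu$. Also $\sum_j(1+|j|)^\beta|\kappa(j-tu)|\le Ct^\beta$ for $t\ge1$. With (3.2), this gives (i).

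The cosine integral satisfies $\mathrm{Ci}(y)=\gamma_E+\log y+\int_0^y(\cos t-1)\,dt/t$, so

$$\ell_\mu-\ell_\mu^T=-\chi\int\mathrm{Ci}(T|u\cdot x|)\,\mu(du).$$

We have $|\mathrm{Ci}(y)|\le C+\log(1/y)$ for $y\le1$ and $|\mathrm{Ci}(y)|\le2/y$ for $y\ge1$. Bound $|e^{\alpha v}-1|$ by the convex function $\alpha|v|e^{\alpha_0|v|}$ and apply Jensen's inequality. The norm in (ii) is then at most

$$C\alpha\int_0^1|\mathrm{Ci}(Ty)|\,e^{\alpha_0|\mathrm{Ci}(Ty)|}dy\le C\alpha\,\frac{1+\log T}T .$$

For (iii), take $h_1=e^{\alpha\ell^T_\mu}-1-\alpha\ell^T_\mu$ and $h_2=e^{\alpha\ell_\mu}-e^{\alpha\ell^T_\mu}$, and use (i) and (ii). $\square$

**Lemma 3.** *Let $\alpha=c_0n^{-\beta}$ if $\beta>0$, and $\alpha=c_0/\log n$ if $\beta=0$. If $c_0$ is small and $n$ is large, then for every $\mu$ there is $g_0\in\mathcal G$ with $\Sigma_n(g_0)=\Sigma_n(e^{\alpha\ell_\mu})$. Consequently $\mathcal R_n(\alpha,\mathcal M)=1$ for every nonempty $\mathcal M$.*

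*Proof.* Let $m=2\sqrt d\,n$ and $T=n^{8d}$. Let $g_0$ be the part of the Fourier series of $e^{\alpha\ell_\mu}$ with $|j|\le m/2$. For these $j$ and $t\ge m$, we have $|\kappa(j-tu)|\le Ct^{-d-1}$. Lemma 2 and (3.2) give

$$\|g_0-1\|_{(\beta)}\le\alpha\|\ell_\mu^m\|_{(\beta)}+Cn^\beta\big(\alpha/n+\alpha^2\log^2n+\alpha n^dT^{-1/2}\big)\le Cc_0 .\qquad\square$$

### 3.3. Resolution of the V/S test

**Lemma 4.** *For any spectral density, $EV_n$ and $E\hat s_n^2$ are at most $\|\Sigma_n(f)\|$. Under **H1**, for large $n$ and all $x>0$,*

$$E\hat s_n^2\le Cq^\alpha,\qquad P(V_n\le xn^\alpha)\le C\sqrt x .$$

*Proof.* The sum of $X_k-\overline X_n$ over a set $E\subset A_n$ has variance at most $|E|\,\|\Sigma_n(f)\|$, and $\sum_t|E_t|=(nq)^d$. This proves the first claim. By Lemma 1, the variance for $E=E_t$ is also at most $C|E_t|(q^\alpha+(q/n)^dn^\alpha)\le C|E_t|q^\alpha$, which proves the second.

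Fix a nonzero smooth $\varphi$ with compact support in $(0,1)^d$, odd under $t_1\mapsto1-t_1$. The variable $\xi=n^{-d/2}\sum_k\varphi(k/n)X_k$ is centered Gaussian. Summation by parts in every coordinate gives $\xi=n^{-d/2}\sum_{j\in A_n}v_jS^*_{n,j}$, with $\sum v_j=0$ and $|v_j|\le Cn^{-d}$. Hence $\xi^2\le CV_n$. Since $f\ge n^\alpha/R$ on $|x|\le1/n$,

$$\operatorname{Var}\xi\ge cn^\alpha\int_{|y|\le1}\Big|n^{-d}\sum_k\varphi(k/n)e^{ik\cdot y/n}\Big|^2dy .$$

The integral has a positive limit, because the Fourier transform of $\varphi$ is analytic and not identically zero. The last claim follows. $\square$

*Proof of Proposition 1.* (i) The field is the sum of a white noise and an independent field with spectral density $f-1$, and $\|\Sigma_n(f-1)\|\to0$ by Lemma 1. Both $V_n^{1/2}$ and $\hat s_n$ are seminorms of the sample. By Lemma 4, the second field changes them by $o_P(1)$.

(ii) The lower bound is Lemma 3. Under **H0**, $EV_n\le R$ and $\Sigma_n(f)\ge I/R$. Anderson's inequality and comparison with white noise give $P(\hat s_n^2\le1/(2R))\to0$ uniformly. So $M_n$ is uniformly bounded in probability. Under **H1**, Lemma 4 gives $M_n\ge c_\varepsilon(n/q)^\alpha$ with probability at least $1-\varepsilon/2$. Finally $(n/q)^\alpha\ge e^{(1-\theta)C_0}$ when $\alpha\ge C_0/\log n$. $\square$

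## 4. Lower bounds

From now on $\beta>0$. Lemma 3 accounts for the term $n^{-\beta}$ in both theorems. For the other term, take $m=m_n(s)$ in Theorem 1 and $m=n^{d/(2\beta+1+s)}$ in Theorem 2. Put

$$\alpha=c_0m^{-\beta},\qquad T=n^{8d}.$$

### 4.1. Reduction to overlaps

Let $\Gamma_\mu$ be the image of the measure $t^{-1}dt\otimes\bar\mu$ on $[m,T]\times\mathbb S$ under $(t,u)\mapsto tu$. For $j,z\in\mathbb Z^d$, define

$$a_\mu(j)=\int|\kappa(j-y)|\,\Gamma_\mu(dy),\qquad O_z(\mu,\nu)=n^d\alpha^2(a_\mu*a_\nu)(z).$$

Then $\|a_\mu\|_1\le C\log n$. The decay of $\kappa$ also gives

$$O_z(\mu,\nu)\le Cn^d\alpha^2\iint(1+|z-y-y'|)^{-d-1}\,\Gamma_\mu(dy')\,\Gamma_\nu(dy).\tag{4.1}$$

**Lemma 5.** *Let $c_0$ be small, and let $\mu,\nu$ be independent with a common law carried by $\mathcal M$. If $\sup_zE\,e^{O_z(\mu,\nu)}\le1+\varepsilon^2$ for large $n$, then $\mathcal R_n(\alpha,\mathcal M)\ge1-\varepsilon$ for large $n$.*

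*Proof.* We cancel the short lags with $g_\mu=\exp(-\alpha\ell_\mu^m)$. By Lemma 2, $\|g_\mu-1\|_{(\beta)}\le e^{Cc_0}-1$. So $f_\mu=g_\mu e^{\alpha\ell_\mu}$ satisfies **H1**$(\alpha,\mathcal M)$.

Let $\tilde f_\mu=\exp(\alpha(\ell^T_\mu-\ell^m_\mu))$ and $\eta=\alpha\log n$. Lemma 2 gives

$$\|\tilde f_\mu-1\|_{(0)}\le C\eta,\qquad\|\Sigma_n(f_\mu)-\Sigma_n(\tilde f_\mu)\|_F\le Cn^dT^{-1/2}.$$

Thus the centered Gaussian laws defined by $f_\mu$ and $\tilde f_\mu$ are at total variation distance $o(1)$, uniformly in $\mu$, and we may work with $\tilde f_\mu$.

Let $L_\mu$ be its likelihood ratio with respect to white noise, and let $\Delta_\mu=\Sigma_n(\tilde f_\mu-1)$. A Gaussian integral gives

$$\log E_0L_\mu L_\nu=-\frac12\log\det(I-\Delta_\mu\Delta_\nu)=\frac12\sum_{p\ge1}\frac1p\operatorname{tr}(\Delta_\mu\Delta_\nu)^p .$$

By (3.2), the Fourier coefficients of $\tilde f_\mu-1$ are dominated by $b_\mu=\sum_{p\ge1}\alpha^pa_\mu^{*p}/p!$. The $p$th trace is therefore at most $n^d(b_\mu*b_\nu)^{*p}(0)$. Moreover

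$$\sum_{p\ge1}\frac1p(b_\mu*b_\nu)^{*p}=\alpha^2a_\mu*a_\nu*(\delta_0+h),\qquad h\ge0,\quad\|h\|_1\le C\eta .$$

It follows that $\log E_0L_\mu L_\nu\le\frac12O_0+C\eta\sup_zO_z$.

By (4.1), $O_z\le1$ when $|z|>4T$. Hence $E\exp(\sup_zO_z)\le CT^d$. The Cauchy–Schwarz and Jensen inequalities yield

$$E\,E_0L_\mu L_\nu\le(1+\varepsilon^2)^{1/2}(CT^d)^{C\eta}\le1+\varepsilon^2$$

for large $n$, because $\eta\log T\to0$. The mixture is then within $\varepsilon/2$ of white noise in total variation, and white noise satisfies **H0**. $\square$

### 4.2. Known directions, and one unknown direction

Let $\mu$ satisfy (3.1). If $t\ge m$ and $tu$ lies in a given ball of radius $\delta$, then $t$ lies in an interval of length $2\delta$ and $u$ in a ball of radius $4\delta/m$. Therefore

$$\Gamma_\mu(\text{any ball of radius }\delta)\le C(\delta/m)^{1+s}.\tag{4.2}$$

The same argument shows that the part of $a_\mu$ coming from $t\in[2^im,2^{i+1}m]$ has supremum at most $C(2^im)^{-1-s}$. Its $\ell^1$ norm is at most $C$. Summing over $i$,

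$$\|a_\mu\|_\infty+\|a_\mu\|_2^2\le Cm^{-1-s}.\tag{4.3}$$

In Theorem 2 this gives $O_z(\mu,\mu)\le Cc_0^2$, and Lemma 5 proves the lower bound.

In Theorem 1 with $s=0$, let $\mu$ and $\nu$ be Dirac masses at independent points with the uniform law $\sigma$ on $\mathbb S$. By (4.3), $O_z\le Cc_0^2\log n$. Since $\sigma$ satisfies (3.1) with exponent $D$,

$$E[O_z\mid\mu]\le n^d\alpha^2\|a_\mu\|_1\|a_\sigma\|_\infty\le Cm^{-D}\log^2n .$$

Using $e^x\le1+xe^x$, we get $Ee^{O_z}\le1+Cn^{Cc_0^2}m^{-D}\log^2n$. This tends to 1 if $c_0$ is small, so Lemma 5 applies.

### 4.3. Random Cantor sets of directions

Let $0<s<D$. The case $s=D$ follows by inclusion of the classes.

Start from $[0,1]^D$. At step $k\ge1$, split each retained cube into its $2^D$ dyadic children. Keep all of them if $\lfloor ks/D\rfloor>\lfloor(k-1)s/D\rfloor$. Otherwise keep one, chosen uniformly and independently of all other choices.

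Let $\lambda_k$ be the uniform probability on the retained cubes of level $k$. Each has mass $\pi_k=2^{-D\lfloor ks/D\rfloor}\asymp2^{-ks}$. The measures $\lambda_k$ converge weakly to a measure $\lambda$.

**Lemma 6.** *Let $H\ge0$ be continuous on $[0,1]^D$, with average $\langle H\rangle_Q$ on a cube $Q$. Let $\theta_k=\pi_k\max_Q\langle H\rangle_Q$, the maximum being over the dyadic cubes of level $k$. If $\Theta=\sum_{k\ge0}\theta_k\le1/4$, then $E\exp\int H\,d\lambda\le e^{2\Theta}$.*

*Proof.* Fix $l$. For $Q$ of level $k\le l$, let

$$\phi(Q)=\log E\Big[\exp\int_QH\,d\lambda_l\ \Big|\ Q\text{ is retained}\Big].$$

We prove by descending induction that

$$\phi(Q)\le\pi_k\langle H\rangle_Q\prod_{k<i\le l}(1+2\theta_i).$$

This is an equality for $k=l$. If all children $Q'$ of $Q$ are kept, then $\phi(Q)=\sum\phi(Q')$ and the bound propagates.

Suppose that one child is kept. The product is at most 2, so the children satisfy $\phi(Q')\le2\theta_{k+1}\le1/2$. Then

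$$\phi(Q)\le2^{-D}\sum_{Q'}\big(e^{\phi(Q')}-1\big)\le(1+2\theta_{k+1})\,2^{-D}\sum_{Q'}\phi(Q'),$$

and the bound propagates again. Take $k=0$ and let $l\to\infty$. $\square$

Send $[0,1]^D$ into $\mathbb S$ by $\Psi(x)=(x,2\sqrt D)/|(x,2\sqrt D)|$. This map is bi-Lipschitz, and the image of a cube of level $k$ has diameter at most $2^{-k-1}$. At most $2^{ks}$ such cubes are retained. So the image of $\lambda$ belongs to $\mathcal M(s,1)$ and satisfies (3.1) with a deterministic constant. Let $\mu,\nu$ be independent copies of this image.

Fix $\mu$ and $z$, and put $G(y)=\int(1+|z-y-y'|)^{-d-1}\Gamma_\mu(dy')$. By (4.1), $O_z\le\int H\,d\nu$, where

$$H(v)=Cn^d\alpha^2\int_m^T\big(G(tv)+G(-tv)\big)\frac{dt}t .$$

By (4.2), $G\le Cm^{-1-s}$, and the integral of $G$ over a ball of radius $\varrho$ is at most $C(\varrho/m)^{1+s}$. This integral is thus at most $Cm^{-1-s}\varrho^d(1+\varrho)^{s-D}$.

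The points $tv$, with $t\in[2^im,2^{i+1}m]$ and $v$ in a cap of radius $2^{-k}$, are covered by $C2^k$ balls of radius $2^{i-k}m$. Integrating in polar coordinates, the average of $H$ on the cap is at most

$$Cn^d\alpha^2m^{-1-s}\sum_{i\ge0}(1+2^{i-k}m)^{s-D}.$$

For $x\ge2$, splitting the sum at $2^k=x$ gives

$$\sum_{k\ge0}2^{-ks}(1+2^{-k}x)^{s-D}\le C\begin{cases}x^{-s},&s<D/2,\\x^{-s}\log x,&s=D/2,\\x^{s-D},&s>D/2.\end{cases}$$

Apply this with $x=2^im$ and sum over $i$. For the function $H\circ\Psi$, we obtain

$$\Theta\le Cn^d\alpha^2\begin{cases}m^{-1-2s},&s<D/2,\\m^{-d}\log m,&s=D/2,\\m^{-d},&s>D/2.\end{cases}$$

In each case $\Theta\le Cc_0^2$, by the definition of $m_n(s)$. Lemma 6 gives $Ee^{O_z}\le e^{Cc_0^2}$ uniformly in $z$. Lemma 5 completes the proof of the lower bound in Theorem 1.

## 5. The testing procedure

### 5.1. Test statistics

Let $A\subset A_n$ be a cube of side $N$, with sample mean $\overline X_A$. Let $\tilde r(j)$ be the average of $(X_k-\overline X_A)(X_{k+j}-\overline X_A)$ over the pairs $k,k+j\in A$. For $1\le m\le N/4$ and a real function $W$ on $\mathcal C_m=\{j\in\mathbb Z^d:m\le|j|\le2m\}$, put

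$$Z_W=\sum_{j\in\mathcal C_m}W(j)\,\tilde r(j).$$

We can write $Z_W=X^\top\Pi F\Pi X$, where $\Pi$ is the centering projection and $F$ is symmetric with

$$\operatorname{tr}(F\Sigma_N(f))=\sum_jW(j)r(j),\quad\|F\|\le CN^{-d}\|W\|_1,\quad\|F\|_F\le CN^{-d/2}\|W\|_2 .$$

Since $\Pi F\Pi-F$ has rank at most 2, Lemma 1 gives

$$\Big|EZ_W-\sum_jW(j)r(j)\Big|\le Cn^\alpha N^{-d}\|W\|_1,\qquad\operatorname{Var}Z_W\le Cn^{2\alpha}N^{-d}\|W\|_2^2 .\tag{5.1}$$

Here and below, $\alpha=0$ stands for **H0**.

**Lemma 7.** *Let $1\le w\le m/2$ and $(2d+2)\alpha\log m\le1$. Let $W:\mathcal C_m\to[0,1]$, and let $\psi:\mathbb S\to[0,1]$ be continuous. Suppose that $|W(j)-\psi(u)|\le\omega$ whenever $u\in\operatorname{supp}\bar\mu$ and $j\in\mathcal C_m$ is within distance $w$ of $\mathbb R_+u$. Then*

$$\Big|\sum_jW(j)\big(r(j)-\hat g(j)\big)-\alpha g(0)\log2\int\psi\,d\bar\mu\Big|\le C\alpha\Big(\omega+w^{-\beta}+\frac wm+\frac{\log m}{m^\beta}+\alpha\log^2m\Big).$$

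*Proof.* Apply Lemma 2(iii) with $T=m^{2d+2}$ and multiply by $g$. The terms $gh_1$, $gh_2$ and $\alpha g\ell^1_\mu$ contribute $O(\alpha^2\log^2m)$, $O(\alpha/m)$ and $O(\alpha m^{-\beta})$. What remains is

$$\alpha\int_{\mathbb S}\int_1^T\sum_jW(j)\,e_{tu}(j)\,\frac{dt}t\,\bar\mu(du),$$

where $e_y=\hat g*\kappa(\cdot-y)$ is the sequence of Fourier coefficients of $g(x)\chi(x)e^{-iy\cdot x}$. It satisfies

$$\sum_je_y(j)=g(0),\qquad\sum_j(1+|j-y|)^\beta|e_y(j)|\le C .$$

Consequently, for $u\in\operatorname{supp}\bar\mu$, the inner sum is:

- $g(0)\psi(u)+O(\omega+w^{-\beta})$ if $m+w\le t\le2m-w$;
- $O(1)$ if $t$ is within $w$ of $m$ or $2m$;
- $O(w^{-\beta})$ for the other $t\in[m/2,4m]$;
- $O(m^{-\beta})$ if $t\notin[m/2,4m]$.

Integrating in $t$ and $u$ proves the lemma. $\square$

### 5.2. Scanning the directions

Let $\mathcal Q_k$ be the set of half-open dyadic cubes of side $2^{-k}$ in $\mathbb R^d$ that meet $\mathbb S$. Each contains at most $C2^{D(l-k)}$ cubes of $\mathcal Q_l$, for $l\ge k$. Fix $w$ so large that the term $Cw^{-\beta}$ in Lemma 7 is at most $1/(8R)$.

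Let $m=2^k\le n/4$. For a nonempty $\mathcal E\subset\mathcal Q_k$, let $J(\mathcal E)$ consist of the $j\in\mathcal C_m$ within distance $w$ of a half-line $\mathbb R_+u$ with $u\in\mathbb S\cap\bigcup\mathcal E$. Then $|J(\mathcal E)|\le Cm|\mathcal E|$.

Let $N(\mathcal E)$ count the cubes of $\mathcal Q_0\cup\dots\cup\mathcal Q_k$ that contain a member of $\mathcal E$. After adding a root, they form a rooted subtree of a tree of bounded degree. So at most $C^l$ families, over all $k$, have $N(\mathcal E)=l$.

For a nonempty $J\subset\mathcal C_m$, put $b(m,J)=n^d/(m^{2\beta}|J|)$. We call the following pairs *admissible*:

- $(m,J(\mathcal E))$, if $b\ge N(\mathcal E)$;
- $(m,\mathcal C_m)$, if $b\ge1$.

Write $Z_J$ for $Z_{1_J}$ computed on $A_n$. The **scan test** rejects if $V_n>\log n$, or if $Z_J>\Lambda m^{-\beta}$ for some admissible pair.

*Size.* By Lemma 4, $P(V_n>\log n)\to0$ under **H0**. The Hanson–Wright inequality [13] states that, for a standard Gaussian vector $\xi$ and a symmetric matrix $F$,

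$$P\big(|\xi^\top F\xi-\operatorname{tr}F|>C(\|F\|_F\sqrt x+\|F\|x)\big)\le2e^{-x}.$$

Under **H0**, $|\sum_Jr(j)|\le Rm^{-\beta}$. Taking $x=\tau b$ with $\tau\ge1$ and using (5.1), we get

$$P(Z_J>C\tau m^{-\beta})\le2e^{-\tau b(m,J)}.$$

The pairs of the first kind contribute at most $2\sum_{l\ge1}C^le^{-\tau l}$ in total. For the second kind, $b\asymp n^dm^{-2\beta-d}$ grows geometrically as $k$ decreases. Both sums tend to 0 as $\tau\to\infty$, uniformly in $n$. We fix $\Lambda$ so that the size is at most $\varepsilon/4$ for large $n$.

*Power.* Let $\mu\in\mathcal M(s,B)$, and let $\mathcal E_k$ be the family of cubes of $\mathcal Q_k$ meeting $\operatorname{supp}\bar\mu$. Then $|J(\mathcal E_k)|\le Cm^{1+s}$. Also $N(\mathcal E_k)\le Cm^s$ if $s>0$, and $N(\mathcal E_k)\le C\log n$ if $s=0$. Set

$$m^*=\min\{n,m_n(s)\}\ \text{ if }s<D/2,\qquad m^*=n^{d/(2\beta+d)}\ \text{ if }s\ge D/2 .$$

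For every $m=2^k\le cm^*$ there is then an admissible pair $(m,J)$ with $J\supset J(\mathcal E_k)$.

Suppose that $\alpha\ge C_0(m^*)^{-\beta}$. If $n^\alpha\ge\log^2n$, Lemma 4 shows that $V_n>\log n$ with probability tending to 1 uniformly.

Otherwise let $m$ be the smallest power of 2 with $m^{-\beta}\le\eta\alpha$, where $\eta$ is a small constant. Then $m\to\infty$ and $\alpha\log^2m\to0$ uniformly, and $m\le cm^*$ if $C_0$ is large in terms of $\eta$. For the pair above, Lemma 7 with $\psi=1$ and $\omega=0$ gives

$$\sum_{j\in J}r(j)\ge\frac\alpha{2R}-Rm^{-\beta}\ge\Big(\frac1{2R\eta}-R\Big)m^{-\beta}.$$

By (5.1), the mean squared error of $Z_J$ is at most $Cm^{-2\beta}n^{2\alpha}/b$. If $\alpha\le1/\log n$, then $n^{2\alpha}/b\le e^2$. If not, $m$ and $n^\alpha$ are bounded by powers of $\log n$, and $n^{2\alpha}/b\to0$. By Chebyshev's inequality, the test rejects with probability at least $1-\varepsilon/2$ when $\eta$ is small.

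This proves the upper bound of Theorem 1 for $s\ne D/2$.

For Theorem 2, let $m^*=\min\{n,n^{d/(2\beta+1+s)}\}$ and scan only the pairs $(m,J(\mathcal E_k))$ with $m\le cm^*$. For small $c$, they satisfy $b\ge cm^*/m\ge1$. The arguments for size and power apply unchanged, which completes the proof of Theorem 2.

### 5.3. The critical dimension

At $s=D/2$ the preceding argument gives only the isotropic rate. To gain the logarithm, we pool the evidence from about $\log n$ angular scales and discard most directions, then repeat on fresh data. Each stage uses longer lags than the last, so that the errors due to $g$ are summable.

Let $m=m_n(D/2)$ and $\rho=m^{-\beta}$, so that

$$\rho^{-2}(m/n)^d=\log n.\tag{5.2}$$

The scan test already detects $\alpha\ge\rho\log n$. We therefore assume $0\le\alpha\le\rho\log n$.

#### 5.3.1. Statistics of the successive stages

Let $L=\lfloor\varepsilon_1\log_2n\rfloor$ for a small constant $\varepsilon_1$, and let $p_*=\lfloor\frac14\log_2L\rfloor$. We call the cubes of $\mathcal Q_L$ *leaves*. Choose a partition of unity $(\psi_Q)_{Q\in\mathcal Q_L}$ on $\mathbb S$ such that $\psi_Q\ge0$ is $C2^L$-Lipschitz and vanishes at distance more than $2^{-L}$ from $Q$.

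For $1\le p\le p_*+1$, let $n_p=\lfloor4^{-p}n\rfloor$ and $A^{(p)}=A_{n_p}+(2n_p,0,\dots,0)$. For large $n$, these cubes lie in $A_n$ at mutual distances at least $\sqrt n$, and $2^pm\le n_p/4$. Put $W_{p,Q}(j)=\psi_Q(j/|j|)$ on $\mathcal C_{2^pm}$, and

$$y_p(Q)=\rho^{-1}Z_{W_{p,Q}}+2^{-DL/2}\xi_{p,Q}.$$

Here $Z$ is computed on $A^{(p)}$, and the $\xi_{p,Q}$ are auxiliary independent standard Gaussian variables. Finally let

$$a=\rho^{-1}\alpha g(0)\log2,\qquad\nu(Q)=\int\psi_Q\,d\bar\mu .$$

Thus $a\le C\log n$ and $\nu$ is a probability on the leaves.

**Lemma 8.** *If $\varepsilon_1$ is small, there is $K\ge1$ such that the following holds for large $n$, uniformly in $g$, $\mu$ and $0\le\alpha\le\rho\log n$.*

*(i) $Ey_p(Q)=a\nu(Q)+\zeta_p(Q)$, with $\sum_Q|\zeta_p(Q)|\le2R\,2^{-p\beta}$.*

*(ii) $\operatorname{Var}\sum_Qv_Qy_p(Q)\le K^pL\,2^{-DL}\sum_Qv_Q^2$ for all real $(v_Q)$.*

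*(iii) The law of $(y_1,\dots,y_{p_*+1})$ is at total variation distance $o(1)$ from the product of the laws of the vectors $y_p$.*

*Proof.* The exponents $c$ below do not depend on $\varepsilon_1$. Note that any fixed power of $2^p$ is bounded by a power of $\log n$.

(i) Apply Lemma 7 to each leaf at scale $2^pm$, with $w=\sqrt m$ and $\omega=C2^L/\sqrt m$. After division by $\rho$, the terms involving $\hat g$ have total absolute value at most $R2^{-p\beta}$. The errors in Lemma 7 add up to at most $2^{dL}n^{-c}$. By (5.1) and (5.2), the biases add up to at most $C8^{pd}\rho\log n$. The last two quantities are $o(2^{-p\beta})$ if $\varepsilon_1$ is small.

(ii) The support of $W_{p,Q}$ has at most $C(2^pm)^d2^{-DL}$ points. Jensen's inequality gives $(\sum v_QW_{p,Q})^2\le\sum v_Q^2W_{p,Q}$. By (5.1) and (5.2), the variance is at most $(C8^{pd}\log n+1)2^{-DL}\sum v_Q^2$.

(iii) Let $\Sigma$ be the covariance matrix of $X$ on $\bigcup A^{(p)}$, and let $\Sigma'$ be its block diagonal part. Writing $f=g+(f-g)$ and using Lemma 1,

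$$\|\Sigma-\Sigma'\|\le Rn^{-\beta/2}+C\alpha\log n\le n^{-c}.$$

We may assume $X$ centered. Couple $X=\Sigma^{1/2}\xi$ with $X'=\Sigma'^{1/2}\xi$, where $\xi$ is standard Gaussian, and recall that $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$. The array computed from $X'$ has the product law.

Each $\rho^{-1}Z_{W_{p,Q}}$ has the same mean for $X$ and $X'$. The difference of its two values has variance at most $C\rho^{-2}\|F\|_F^2n^{-c}\le(\log n)^Cn^{-c}$. Given $(X,X')$, both arrays are Gaussian with covariance $2^{-DL}I$. Their total variation distance is at most $2^{DL/2}$ times the Euclidean distance between their conditional means. Its expectation is at most $2^{DL}(\log n)^Cn^{-c/2}$, which tends to 0 for small $\varepsilon_1$. $\square$

By (iii), we may treat the vectors $y_p$ as independent. This changes error probabilities by $o(1)$.

#### 5.3.2. Selection of the directions

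Fix $\tau\ge2^8K$. Let $k_p=\lfloor4^{-p}L\rfloor$, so that $4k_p\le k_{p-1}$ and $k_p\ge\sqrt L-1$ for $1\le p\le p_*$. Write $Q^k$ for the cube of $\mathcal Q_k$ containing the leaf $Q$.

Start with $S_0=\mathcal Q_L$. At stage $p=1,\dots,p_*$, give each $Q\in S_{p-1}$ the score

$$\Phi_p(Q)=\frac1{k_p}\sum_{3k_p<k\le4k_p}2^{kD/2}\sum_{Q'\in S_{p-1},\ Q'\subset Q^k}y_p(Q').$$

Call $Q$ a *candidate* if $\Phi_p(Q)>\tau2^{-p}$. Call a cube of $\mathcal Q_{k_p}$ *crowded* if it contains more than $\tau^{-p}2^{D(L-k_p)}$ candidates. Let $S_p$ be the set of candidates outside the crowded cubes. The **selection test** rejects if

$$Y=\sum_{Q\in S_{p_*}}y_{p_*+1}(Q)>1 .$$

By construction, for $0\le p\le p_*$, $k\le k_p$ and $U\in\mathcal Q_k$,

$$\#\{Q\in S_p:Q\subset U\}\le C\tau^{-p}2^{D(L-k)}.\tag{5.3}$$

Given $S_{p_*}$, the variance of $Y$ is thus at most $CK^{p_*+1}L\tau^{-p_*}\le C/L$. With Lemma 8(i), this gives

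$$Y=a\,\nu(S_{p_*})+o_P(1)\tag{5.4}$$

uniformly. Under **H0** we have $a=0$, so the size tends to 0.

#### 5.3.3. Power of the selection test

Let $\mu\in\mathcal M(D/2,B)$ and $\alpha>0$. For $k\le L$, at most $C2^{kD/2}$ cubes of $\mathcal Q_k$ have positive $\nu$-mass, since they lie within $2^{-k}$ of $\operatorname{supp}\bar\mu$.

We bound the mass lost at stage $p$, conditionally on $S=S_{p-1}$. Let $\nu_S$ be the restriction of $\nu$ to $S$, and let $\bar\Phi_p$ be the conditional mean of $\Phi_p$.

*Fluctuations of the scores.* The weights $2^{kD/2}$ grow geometrically. So the squared coefficient of $y_p(Q')$ in $\Phi_p(Q)$ is at most $Ck_p^{-2}\sum_k2^{kD}1\{Q'\subset Q^k\}$, where $k$ runs over $(3k_p,4k_p]$. Lemma 8(ii) and (5.3) give

$$\operatorname{Var}\Phi_p(Q)\le CK^p\tau^{1-p}\,\frac L{k_p}\le C(4K)^p\tau^{1-p}.$$

This is where the averaging over scales cancels the logarithm in (5.2). By Chebyshev's inequality,

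$$P\big(|\Phi_p(Q)-\bar\Phi_p(Q)|>\tau2^{-p-1}\big)\le\delta_p:=C\tau^{-1}(16K/\tau)^p.\tag{5.5}$$

*Leaves that are not candidates.* For $3k_p<k\le4k_p$, call a cube $U\in\mathcal Q_k$

- *light* if $a\nu_S(U)<8\tau2^{-p}2^{-kD/2}$;
- *spoiled* if $a\nu_S(U)<2\sum_{Q\subset U}|\zeta_p(Q)|$.

At each level, the light cubes have total $\nu_S$-mass at most $C\tau2^{-p}/a$. By Markov's inequality, a bound of the same form holds for the leaves $Q$ such that more than half of the cubes $Q^k$ are light. The maximal spoiled cubes are disjoint, so their total $\nu_S$-mass is at most $4R2^{-p\beta}/a$.

For any other leaf of $S$, the term of level $k$ in $\bar\Phi_p(Q)$ is at least $2^{kD/2}a\nu_S(Q^k)/2\ge0$. At least half of these terms are at least $4\tau2^{-p}$. Hence $\bar\Phi_p(Q)\ge2\tau2^{-p}$, and $Q$ is a candidate with probability at least $1-\delta_p$.

*Crowded cubes.* Exchanging the sums gives

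$$\sum_{Q\in S}|\bar\Phi_p(Q)|\le\frac C{k_p}\sum_{3k_p<k\le4k_p}2^{kD/2}2^{D(L-k)}(a+2R)\le C\,2^{DL-3Dk_p/2}\log n .$$

A candidate either has $\bar\Phi_p(Q)>\tau2^{-p-1}$ or realizes the event in (5.5). By (5.3), the expected number of candidates in a cube of $\mathcal Q_{k_p}$ is therefore at most

$$C\,2^{D(L-k_p)}\big(2^p2^{-Dk_p/2}\log n+\tau^{1-p}\delta_p\big).$$

This cube is crowded with probability at most

$$C(2\tau)^p2^{-Dk_p/2}\log n+C(16K/\tau)^p ,$$

which also bounds the expected $\nu$-mass of the crowded cubes. The first term has sum $o(1)$ over $p\le p_*$, because $(2\tau)^{p_*}$ is at most a power of $L$ and $k_p\ge\sqrt L-1$.

*Conclusion.* Summing the losses over all stages,

$$E\big[1-\nu(S_{p_*})\big]\le C_1\frac\tau a+C_2\frac K\tau+o(1),$$

where $C_2$ and $K$ do not depend on $B$. Choose $\tau$ with $C_2K/\tau\le\varepsilon/16$. If $\alpha\ge C_0\rho$ with $C_0$ large, then $a\ge4$ and $C_1\tau/a\le\varepsilon/16$. Markov's inequality gives $\nu(S_{p_*})\ge1/2$ with probability at least $1-\varepsilon/4-o(1)$. By (5.4), the selection test rejects with probability at least $1-\varepsilon/2$ for large $n$.

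Finally, reject **H0** when the scan test or the selection test rejects. The tuning constants $w,\Lambda,\varepsilon_1,\tau$ depend on neither $s$ nor $B$. For large $n$, the risk of this test is at most $\varepsilon$ in every case of Theorem 1, whose proof is complete. $\square$

## 6. Examples in dimension $d=2$

Take $\beta=1$. Theorems 1 and 2 give the following rates, where the column for known directions assumes (3.1).

| Set of directions | Known | Unknown |
|---|---|---|
| Finite (one-direction or product-type memory) | $n^{-2/3}$ | $n^{-2/3}(\log n)^{1/3}$ |
| $0<s<1/2$ | $n^{-2/(3+s)}$ | $n^{-2/(3+2s)}$ |
| $s=1/2$ | $n^{-4/7}$ | $n^{-1/2}(\log n)^{-1/4}$ |
| $1/2<s<1$ | $n^{-2/(3+s)}$ | $n^{-1/2}$ |
| $s=1$ (including isotropic memory) | $n^{-1/2}$ | $n^{-1/2}$ |

By Proposition 1, the V/S test needs $\alpha$ of order at least $1/\log n$ in every row.

The first row holds for every orientation. In terms of rates, diagonal memory is as easy to detect as memory along an axis, and both are easier than isotropic memory. The table also measures the value of looking for the directions, as suggested in [10]. With finitely many directions, the search recovers the rate for known directions up to a logarithmic factor. Once the set of directions may have dimension above $1/2$, no search improves the worst-case rate.

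These conclusions concern Gaussian fields and orders of magnitude, with $\beta$ and $R$ known. We have not determined sharp constants, and the selection test is not designed for moderate sample sizes.
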